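\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\def\bA{{\bf A}}
\def\bb{{\bf b}}
\def\bx{{\bf x}}

\title{Critical Instants of a Battery-powered Embedded System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The designer of a battery-powered real-time system needs to know when the battery will fail. Simulation answers this question only by visiting every job. We study a single processor with a work-conserving scheduler that draws a constant current when busy and none when idle. Its battery is not recharged and follows the Rakhmatov--Vrudhula--Wallach model with $m$ recovery modes. The workload consists of explicitly listed aperiodic jobs and of periodic tasks, at most a fixed number $N$ of which are active at once. We prove a critical instant theorem: over any horizon, the peak capacity loss is attained in a set of polynomially many instants. The set is computable in polynomial time and does not depend on the two battery parameters. Together with a short formula for the processor utilization waveform, this gives the battery lifetime, up to a perturbation of $2^{-p}$ in capacity and in time, with running time polynomial in $p$, $m$ and the binary length of the input. We also prove limits to such prediction. If $N$ is unrestricted, computing the lifetime is \#P-hard. If a constant charger is attached, deciding whether the battery fails by a given time is NP-hard for just three periodic tasks. It is also NP-hard to decide whether three periodic tasks ever exceed a temperature limit in a linear thermal model.
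\end{abstract}

\section{Introduction}
Sensor nodes, implants and underwater vehicles may execute billions of jobs on one battery charge. Their batteries lose apparent capacity while the processor works and regain part of it while the processor rests. The moment of failure therefore depends on the pattern of busy and idle intervals as well as on the total work.

Two standard descriptions of this recovery are the kinetic battery model \cite{MM93} and the diffusion model of Rakhmatov, Vrudhula and Wallach (RVW) \cite{RVW03}. Both take the discharge profile as given. Shi \cite{Shi15} couples the RVW model to a real-time scheduler in the single processor single battery (SPSB) system; see also \cite{ZSM13}. That work seeks an explicit formula for the processor utilization waveform and a way to predict the battery without simulation. It obtains difference equations that advance one request interval at a time. Reaching the end of the battery's life still takes at least one step per job, which is exponential in the length of the task description.

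Deadline analysis avoids this cost by examining a few critical instants or scheduling points \cite{LL73,BB04}. It is NP-hard in general \cite{ER08,EY17}, but the standard preemptive uniprocessor tests become polynomial when the number of tasks is fixed \cite{BES22}. These methods do not carry over directly to a battery. Its state depends on all earlier busy periods, and each of exponentially many busy periods ends in a peak that may be the fatal one. For the related problem of temperature, Rai et al. \cite{Rai11} give worst-case upper bounds from arrival curves. Hardness results such as \cite{CDHR08,KNPG26} concern choosing a schedule for a long list of jobs. Here the schedule is already determined and only has to be predicted.

We solve the prediction problem for the SPSB system when a bounded number of periodic tasks are active at once. Tasks may start and stop, and any number of aperiodic jobs may be listed. As in \cite{Shi15}, the battery has finitely many modes and is not recharged, and the current is constant when the processor is busy and zero otherwise. The results are as follows.
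\begin{enumerate}
\item The utilization waveform has a formula of polynomial length. From it the battery state at any given time can be computed to $p$ bits in polynomial time (Proposition \ref{prop:wave}).
\item Polynomially many critical instants decide whether the battery survives a given horizon (Theorem \ref{thm:critical}). As a consequence, the lifetime can be computed in polynomial time, up to a perturbation of $2^{-p}$ in capacity and in time (Theorem \ref{thm:life}). This is the main result.
\item Without a bound on the number of tasks, the same problem is \#P-hard (Theorem \ref{thm:sharp}). With a constant charger, or with temperature in place of capacity loss, deciding whether a threshold is reached is NP-hard for three synchronous periodic tasks (Theorem \ref{thm:three}).
\end{enumerate}
We know of no earlier polynomial lifetime algorithm for interacting periodic tasks with arbitrary periods, and of no earlier hardness result for these battery or thermal questions with a constant number of tasks.

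The first result is a direct application of a theorem of Barvinok and Woods \cite{BW03}. The second rests on a new inequality for batteries (Proposition \ref{prop:chord}), which forces the highest peak to lie shortly before a vertex of the concave majorant of the executed work. We find those vertices by parametric integer programming \cite{Kan92,ES08}. We then remove one task at a time, in a recursion similar in spirit to that of \cite{BB04}. The three-task construction uses Ostrowski's formula for sums of fractional parts \cite{Ost22,Bor23}, and the idea of Nguyen and Pak \cite{NP17} of prescribing the convergents of a continued fraction modulo an integer.

Section \ref{battery} presents the battery and the inequality. Section \ref{tasks} describes the tasks, and Section \ref{wave} treats the utilization waveform. Section \ref{multiple} proves the main result. Section \ref{limits} proves the hardness results, and Section \ref{con} concludes.

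\section{\label{battery}The Dynamic Battery Model}
Let $\Phi(t)=1$ when the processor is busy and $\Phi(t)=0$ when it is idle. The executed work is $W(t)=\int_0^t\Phi$. The battery has states $x_0,\dots,x_m$, $m\ge1$, which start at zero and satisfy
\[
\dot x_j=-\lambda_jx_j+c_j\Phi,\qquad 0=\lambda_0<\lambda_1<\dots<\lambda_m .
\]
The $\lambda_j$ and $c_j$ are rational, $c_j>0$ and $\sum_jc_j=1$. The \emph{capacity loss} is
\begin{equation}\label{eq:y}
y(t)=\sum_{j=0}^mx_j(t)=\int_0^tK(t-u)\Phi(u)\,du,\qquad K(s)=\sum_{j=0}^mc_je^{-\lambda_js}.
\end{equation}
The battery fails when $y$ reaches its capacity $Y$. The RVW model of \cite{Shi15}, with parameters $\alpha,\beta$ and current $I$, is the case
\[
c_0=\frac1{2m+1},\qquad c_j=\frac2{2m+1}\ \ (j\ge1),\qquad \lambda_j=\beta j^2,\qquad Y=\frac{\alpha}{(2m+1)I}.
\]
The kinetic battery model is the case $m=1$ with arbitrary $c_0$. Since $0\le\lambda_jx_j\le c_j$,
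\begin{equation}\label{eq:mono}
\dot y\ge c_0\ \text{ when }\Phi=1,\qquad \dot y\le0\ \text{ when }\Phi=0 .
\end{equation}
We write $K_1(s)=\int_0^sK$ and
\[
G=-K'(0)=\sum_jc_j\lambda_j,\qquad \mu=c_0\lambda_1,\qquad \kappa=\Big\lceil\frac{8G}{c_0\mu}\Big\rceil .
\]
The integer $\kappa$ does not depend on the unit of time. For the RVW model it equals $8m(m+1)(2m+1)^2/3$, whatever the values of $\alpha$, $\beta$ and $I$.

\subsection{Recovery From a Reachable State}
We first limit how a battery can recover if its loss has never exceeded a given level.

\begin{lemma}\label{lem:recover}
Let $a\ge0$ and $\bar y\ge\max_{[0,a]}y$. Define
\[
Z(s)=\bar y-\int_0^aK(a+s-u)\Phi(u)\,du .
\]
Then for all $s>0$,
\begin{equation}\label{eq:Z}
Z(s)\ge0,\qquad Z'(s)\le e^{-\mu s/2}\,\frac{K(s)}{K_1(s)}\,Z(s).
\end{equation}
\end{lemma}
\begin{proof}
We use the classical Foster form of an RC network. The Laplace transform $\hat K(z)=\sum_jc_j/(z+\lambda_j)$ is strictly decreasing between its real poles. Its zeros are therefore $-\mu_1,\dots,-\mu_m$ with $\lambda_{i-1}<\mu_i<\lambda_i$, and
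\begin{equation}\label{eq:foster}
\frac1{z\hat K(z)}=1+\sum_{i=1}^m\frac{g_i}{z+\mu_i},\qquad g_i=\frac{-1}{\mu_i\hat K'(-\mu_i)}>0 .
\end{equation}
From $\hat K(-\mu_1)=0$ we get $c_0/\mu_1\le(1-c_0)/(\lambda_1-\mu_1)$. Hence $\mu_i\ge\mu_1\ge\mu$.

Define $v_i$ by $\dot v_i=\mu_i(y-v_i)$ and $v_i(0)=0$. Then (\ref{eq:foster}) says that $\dot y=\Phi-\sum_ig_i(y-v_i)$. Also $v_i(a)\le\bar y$, because $y\le\bar y$ on $[0,a]$ and $\bar y\ge0$.

Since $Z$ does not depend on $\Phi$ after time $a$, we may take $\Phi=0$ there. Then $Z(s)=\bar y-y(a+s)$. With $Z_i(s)=\bar y-v_i(a+s)$ we have
\[
Z'=\sum_ig_i(Z_i-Z),\qquad Z_i'=\mu_i(Z-Z_i).
\]
Taking Laplace transforms and using (\ref{eq:foster}) gives
\[
Z=Z(0)K+\sum_ig_iZ_i(0)P_i,\qquad P_i(s)=\int_0^sK(u)e^{-\mu_i(s-u)}\,du .
\]
All coefficients are nonnegative. It is thus enough to prove (\ref{eq:Z}) with $K$ or $P_i$ in place of $Z$. For $K$ it holds because $K'\le0$.

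For $P_i$, fix $s>0$ and evaluate all functions at $s$. Put
\[
E=e^{-\mu_is},\qquad \omega=\frac{\mu_isE}{1-E},\qquad X=K_1-sK\ge0 .
\]
Splitting $K(u)$ into $K(s)$ and $K(u)-K(s)\ge0$ shows that $P_i\ge K(1-E)/\mu_i+EX$. Moreover $\mu_iK_1+\omega K=\mu_iX+\mu_isK/(1-E)$. Multiplying, and using $\mu_is\ge1-E$, we obtain
\[
P_i\,(\mu_iK_1+\omega K)\ \ge\ K(1-E)X+sK^2+EXK\ =\ KK_1 .
\]
Therefore $P_i'=K-\mu_iP_i\le\omega P_iK/K_1$. Finally,
\[
\omega=e^{-\mu_is/2}\,\frac{\mu_is/2}{\sinh(\mu_is/2)}\le e^{-\mu s/2}.\qedhere
\]
\end{proof}

\subsection{Locating the Peak Under a Chord}
Suppose that the executed work stays slightly below a chord of its graph. The next proposition shows that the highest capacity loss so far can occur after the left end of the chord only if it occurs near the right end. The load before the chord is arbitrary.

\begin{proposition}\label{prop:chord}
Let $0\le a<b$ and $\rho=(W(b)-W(a))/(b-a)>0$. Suppose that
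\[
d(s)=W(a)+\rho s-W(a+s)
\]
satisfies $0\le d(s)\le\Delta$ for $0\le s\le b-a$. If $t\in(a,b]$ and $y(t)=\max_{[0,b]}y$, then $b-t\le\kappa\Delta/\rho$.
\end{proposition}
\begin{proof}
Put $s_1=t-a$, $s_2=b-a$ and $\ell=s_2-s_1$. We may assume $\ell>0$. Take $Z$ from Lemma \ref{lem:recover} with $\bar y=y(t)$. Since $\Phi(a+s)=\rho-d'(s)$ and $d(0)=0$, integration by parts in (\ref{eq:y}) gives
\[
\bar y-y(a+s)=Z(s)-\rho K_1(s)+d(s)-r(s),\qquad r(s)=\int_0^s|K'(s-u)|\,d(u)\,du .
\]
The left side is zero at $s_1$ and nonnegative at $s_2$. Also $d(s_1)\ge0=d(s_2)$. Hence
\begin{equation}\label{eq:ends}
Z(s_1)\le\rho K_1(s_1)+r(s_1),\qquad Z(s_2)\ge\rho K_1(s_2)+r(s_2).
\end{equation}

We need two bounds on $r$. The function $K$ is log-convex, so $|K'|\le GK$ and
\begin{equation}\label{eq:r1}
r(s_1)\le\Delta GK_1(s_1).
\end{equation}
The function $|K'|$ is decreasing and at most $Ge^{-\lambda_1s}$, so
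\begin{equation}\label{eq:r2}
r(s_1)-r(s_2)\le\Delta\int_0^\infty\big(|K'(s)|-|K'(s+\ell)|\big)\,ds=\Delta\int_0^\ell|K'|\le\Delta G\int_0^\ell e^{-\mu s/2}\,ds .
\end{equation}

By (\ref{eq:Z}), the ratio $Z/K_1$ is nonincreasing. By (\ref{eq:ends}) and (\ref{eq:r1}), it is at most $\rho+\Delta G$ for $s\ge s_1$. Using (\ref{eq:Z}) and (\ref{eq:ends}) once more,
\[
\rho\int_{s_1}^{s_2}K+r(s_2)-r(s_1)\ \le\ Z(s_2)-Z(s_1)\ \le\ (\rho+\Delta G)\int_{s_1}^{s_2}K(s)e^{-\mu s/2}\,ds .
\]
Now use $c_0\le K\le1$ and (\ref{eq:r2}), and shift the integrals to $[0,\ell]$. This yields
\[
\rho c_0\int_0^\ell(1-e^{-\mu s/2})\,ds\ \le\ 2\Delta G\int_0^\ell e^{-\mu s/2}\,ds\ =\ \frac{4\Delta G}{\mu}(1-e^{-\mu\ell/2}).
\]
By concavity, the integral on the left is at least $\frac\ell2(1-e^{-\mu\ell/2})$. Thus $\ell\le8G\Delta/(c_0\mu\rho)$.
\end{proof}

\section{\label{tasks}Scheduled Behaviors of the Tasks}
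A task $\tau_i$ releases a job with computing time $C_i$ at each of the times $O_i+jT_i$, $0\le j<n_i$. Here $O_i\ge0$, $0<C_i\le T_i$ and $n_i\in\{1,2,\dots,\infty\}$. A task is \emph{active} on the open interval between its first and last release. An aperiodic job is a task with $n_i=1$, and it is never active. We study the system up to a horizon $H$.

\begin{assumption}\label{as:1}
The scheduler is work-conserving: the processor is busy exactly when a released job is unfinished. No job is discarded.
\end{assumption}

\begin{assumption}\label{as:2}
At most $N$ tasks are active at any time, where $N\ge1$ is a fixed constant.
\end{assumption}

Assumption \ref{as:1} covers rate monotonic scheduling, earliest deadline first, and their work-conserving non-preemptive versions. All such schedulers produce the same $\Phi$. Assumption \ref{as:2} does not limit the total number of tasks, the ratios of their periods, or the utilization. Both assumptions are in force through Section \ref{multiple}.

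The input consists of the tasks, the horizon, and the battery data $c_j,\lambda_j,Y$. All numbers are rational and written in binary. The word \emph{polynomial} refers to the length of this input, and the degree may depend on $N$. After a change of time unit, $H$ and all $O_i,T_i,C_i$ are integers. Then $\Phi$ is constant on each \emph{slot} $[u,u+1)$, $u\in\mathbb Z$.

Let $R(s)$ be the work released in $[0,s)$. Assumption \ref{as:1} gives the standard identity
\begin{equation}\label{eq:W}
W(t)=\min_{0\le s\le t}\big(R(s)+t-s\big).
\end{equation}
For integer $t$ the minimum is attained at an integer $s$.

Let $S$ be a set of tasks. An \emph{$S$-window} is an interval $[a,b]\subseteq[0,H]$ with integer ends $a<b$, such that the tasks of $S$ are active throughout $(a,b)$ and no other task releases a job in $(a,b)$. On such a window,
\begin{equation}\label{eq:R}
R(s)=R_0+\sum_{i\in S}C_i\Big\lceil\frac{s-O_i}{T_i}\Big\rceil\qquad(a<s\le b),
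\end{equation}
with an easily computed constant $R_0$. Cutting $[0,H]$ at all first and last releases gives polynomially many \emph{initial windows}, each with $|S|\le N$.

Over one initial window, the minimization in (\ref{eq:W}) is an integer program in at most $N+1$ variables. Such programs are solvable in polynomial time \cite{Len83}. So $W(t)$ can be computed in polynomial time for each integer $t\le H$.

A window is \emph{clean} if its first slot is idle. In that case no job is pending or released at $a$. Hence (\ref{eq:R}) also holds at $s=a$, we have $W(a)=R(a)$, and for $t\in[a,b]$ the minimum in (\ref{eq:W}) may be restricted to $a\le s\le t$.

For any $S$-window $[a,b]$, let $a'$ be the largest integer in $[a,b]$ with $W(a')-W(a)=a'-a$. Binary search finds it in polynomial time. The processor is busy on $[a,a')$. If $a'<b$, then $[a',b]$ is a clean $S$-window.

\section{\label{wave}Processor Utilization Waveform}
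Consider a clean $S$-window $[a,b]$ and integers $t\in[a,b]$ and $w$. By (\ref{eq:W}) and (\ref{eq:R}), $W(t)\le w$ holds if and only if there are integers $s$ and $\nu_i$, $i\in S$, with
\begin{equation}\label{eq:IP}
a\le s\le t,\qquad 0\le\nu_i\le H,\qquad O_i+\nu_iT_i\ge s,\qquad R_0+\sum_{i\in S}C_i\nu_i+t-s\le w .
\end{equation}
We draw two consequences from this description.

\subsection{An Explicit Formula}
Barvinok and Woods \cite[Theorem 1.7]{BW03} prove the following. Let $\mathcal B\subset\mathbb Z$ be a coordinate projection of the set of integer points of a rational polytope of fixed dimension. Then one can compute in polynomial time an expression
\begin{equation}\label{eq:GF}
\sum_{u\in\mathcal B}z^u=\sum_l\frac{e_l\,z^{u_l}}{\prod_j(1-z^{v_{lj}})},
\end{equation}
where the $e_l$ are rational, the $u_l$ and $v_{lj}\ne0$ are integers, and each product has a bounded number of factors.

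\begin{proposition}\label{prop:wave}
Under Assumptions \ref{as:1} and \ref{as:2}, an expression (\ref{eq:GF}) for the set of busy slots in any given subinterval of $[0,H]$ with integer ends can be computed in polynomial time. For an integer $t\in[0,H]$, each $x_j(t)$, and hence $y(t)$, can be computed with error below $2^{-p}$ in time polynomial in $p$ and the input length.
\end{proposition}
\begin{proof}
Each initial window consists of a busy interval, which contributes a geometric sum, and possibly a clean window. A slot $u$ of the clean window is busy if and only if $W(u)\le R(u+1)-1$. This means that (\ref{eq:IP}) is solvable with
\[
t=u,\qquad w=R_0+\sum_{i\in S}C_i\nu_i'-1
\]
for some integers $0\le\nu_i'\le H$ satisfying $O_i+(\nu_i'-1)T_i\le u$. The busy slots are thus a projection of the integer points of a polytope of dimension at most $2N+2$. Restricting $u$ to a subinterval adds two inequalities. Summing (\ref{eq:GF}) over the windows proves the first claim.

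Substitute $z=e^x$ in (\ref{eq:GF}) and expand each term as a Laurent series at $x=0$. The coefficient of $x^n$ in the total is $\sum_{u\in\mathcal B}u^n/n!$. Hence a rational polynomial of degree $n$ can be summed exactly over $\mathcal B$, in time polynomial in $n$ and the length of the data.

We have $x_0=c_0W$, and for $j\ge1$,
\[
x_j(t)=c_j\,\frac{1-e^{-\lambda_j}}{\lambda_j}\sum_{u<t,\ u\text{ busy}}e^{-\lambda_j(t-1-u)} .
\]
Let $q=p+\lceil\log_2H\rceil+2$. Drop the terms with $\lambda_j(t-1-u)>q$. In the other terms, replace the exponential by its Taylor polynomial of degree $6q$. Each of the at most $H$ terms changes by at most $2^{-q}$, and the new sum can be computed exactly. The factor in front is at most $1$ and can be approximated directly.
\end{proof}

\subsection{The Concave Majorant of the Work}
The \emph{vertices} of a clean window are its two ends and the times at which the least concave majorant of $W$ on the window changes slope. They are integers, and the majorant equals $W$ at each of them.

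We use the following result of Eisenbrand and Shmonin \cite[Theorem 4.1]{ES08}, which builds on \cite{Kan92}. Let $\bA$ be a rational matrix of full column rank with a fixed number of columns. Suppose that the polyhedra $P_\bb=\{\bx:\bA\bx\le\bb\}$ are bounded, and let $\mathcal Q$ be the polyhedron of all $\bb$ with $P_\bb\ne\emptyset$. Then in polynomial time one can partition $\mathcal Q$ into sets
\begin{equation}\label{eq:parts}
\{\bb:(\bb,{\bf z})\in\mathcal Q_l\text{ for some integer vector }{\bf z}\},
\end{equation}
where $\mathcal Q_l$ is a partially open rational polyhedron and ${\bf z}$ has bounded dimension. One also obtains, for each set, a bounded number of pairs of a unimodular map ${\bf U}$ and an affine map ${\bf T}$. For $\bb$ in that set, $P_\bb$ contains an integer point if and only if it contains one of the candidates ${\bf U}\lceil{\bf T}\bb\rceil$. The integer projections in (\ref{eq:parts}) matter here: the version with polyhedral parts was refuted in \cite{NP17}, and we do not use it.

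\begin{lemma}\label{lem:hull}
A clean window has polynomially many vertices, and they can be listed in polynomial time.
\end{lemma}
\begin{proof}
The graph of the majorant is the upper boundary of the convex hull of
\[
\mathcal X=\{(t,w)\in\mathbb Z^2:a\le t\le b,\ 0\le w\le W(t)\}.
\]
An integer point of $[a,b]\times[0,H]$ lies in $\mathcal X$ exactly when (\ref{eq:IP}), with $w-1$ in place of $w$, has no integer solution. Write this system as $\bA\bx\le\bb$, where $\bx=(s,\nu)$ and $\bb$ is affine in $(t,w)$. Every variable has a lower and an upper bound, so the quoted theorem applies. The system has bounded dimensions, so $\mathcal Q$ can be found by Fourier--Motzkin elimination.

There is no integer solution in exactly two situations. Either $\bb$ violates an inequality of $\mathcal Q$, or $\bb$ lies in one of the sets (\ref{eq:parts}) and each candidate of that set violates a row of the system. Enumerate the polynomially many choices of the violated inequality, or of the set and the violated rows. Represent each $\lceil{\bf T}\bb\rceil$ by an integer vector ${\bf z}'$ with ${\bf T}\bb\le{\bf z}'<{\bf T}\bb+{\bf 1}$. This writes $\mathcal X$ as a union of polynomially many projections of the integer points of polyhedra of bounded dimension.

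All variables are integers, so strict inequalities can be replaced by weak ones. By the usual bound on the size of integer solutions \cite[Section 17.1]{Sch86}, the auxiliary variables can be confined to a box of polynomial bit length. In fixed dimension, the integer hull of a rational polytope has polynomially many vertices \cite{CHKM92}, and they can be listed in polynomial time \cite{Har89}. Project all these vertices to the $(t,w)$ plane. Their convex hull is that of $\mathcal X$.
\end{proof}

\section{\label{multiple}Critical Instants for Multiple Tasks}
Proposition \ref{prop:wave} evaluates the battery at one instant. We now determine which instants have to be evaluated. The first step confines the peak to a few periods of the slowest task.

\begin{lemma}\label{lem:local}
Let $[a,b]$ be a clean $S$-window with $S\ne\emptyset$, and let $T=\max_{i\in S}T_i$. If $t\in(a,b]$ maximizes $y$ on $[0,H]$, then $v-4\kappa NT\le t\le v$ for some vertex $v$ of the window.
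\end{lemma}
\begin{proof}
Put $C=\sum_{i\in S}C_i$, $U_S=\sum_{i\in S}C_i/T_i$ and $U=\min\{1,U_S\}$. We have $C\le U_ST$ and $C\le NT$, so $C/U\le NT$. By (\ref{eq:R}), $R(s)-R(a)$ differs from $U_S(s-a)$ by at most $C$. Then (\ref{eq:W}) gives
\begin{equation}\label{eq:strip}
|W(u)-W(a)-U(u-a)|\le C\qquad(a\le u\le b).
\end{equation}
Let $v'<v$ be the consecutive vertices with $v'<t\le v$.

{\bf Case 1:} $v-v'\le4C/U$. Then $v-t\le4NT$, and the claim follows from $\kappa\ge1$.

{\bf Case 2:} $v-v'>4C/U$. By (\ref{eq:strip}), the chord of $W$ over $[v',v]$ has slope $\rho\ge U-2C/(v-v')\ge U/2$. The chord is part of the majorant, so it lies above $W$. By (\ref{eq:strip}) it exceeds $W$ by at most $2C$. Proposition \ref{prop:chord} gives $v-t\le4\kappa C/U\le4\kappa NT$.
\end{proof}

The slowest task releases at most $4\kappa N$ jobs in the interior of such an interval. Between those releases, one task fewer is releasing jobs. This leads to a recursive algorithm that builds a set $\mathcal T$ of instants.
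\begin{enumerate}
\item {\bf Initialization}: Let $\mathcal T$ be empty, and put the initial windows on a list.
\item {\bf Iteration}: Remove an $S$-window $[a,b]$ from the list. Compute the end $a'$ of its initial busy interval and add $a'$ to $\mathcal T$. If $a'<b$ and $S\ne\emptyset$, choose a task $\tau\in S$ with the largest period $T$. For each vertex $v>a'$ of the clean window $[a',b]$, cut the interval
\[
[\max\{a',v-4\kappa NT\},\,v]
\]
at the releases of $\tau$. Put the pieces on the list as $(S\setminus\{\tau\})$-windows.
\item {\bf Result}: When the list is empty, return $\mathcal T$.
\end{enumerate}

\begin{theorem}[Critical instants]\label{thm:critical}
Under Assumptions \ref{as:1} and \ref{as:2}, the algorithm runs in time $\kappa^N$ times a polynomial, and the battery (\ref{eq:y}) satisfies
\[
\max_{0\le t\le H}y(t)=\max_{t\in\mathcal T}y(t).
\]
The set $\mathcal T$ depends on the battery only through $\kappa$. In particular, one set of polynomial size serves all RVW batteries with $m$ recovery modes, for all $\alpha$, $\beta$ and $I$.
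\end{theorem}
\begin{proof}
A window produces at most $4\kappa N+1$ new windows per vertex. By Lemma \ref{lem:hull} it has polynomially many vertices. Each generation removes one task from $S$, so the depth is at most $N$. All window ends are integers in $[0,H]$. This proves the bound on the running time.

Let $t^*$ be the earliest maximizer of $y$ on $[0,H]$. It lies in an initial window. Suppose that it lies in a listed $S$-window $[a,b]$. By (\ref{eq:mono}), $y$ is strictly increasing on $[a,a']$, so $t^*\ge a'$. If $t^*=a'$, then $t^*\in\mathcal T$.

Otherwise $a'<t^*\le b$. If $S$ were empty, the processor would be idle on $[a',b)$. Then $y(a')\ge y(t^*)$, contrary to the choice of $t^*$. So $S\ne\emptyset$, and Lemma \ref{lem:local}, applied to $[a',b]$, places $t^*$ in one of the new windows. Induction on $|S|$ shows that $t^*\in\mathcal T$.
\end{proof}

Define the lifetime within the horizon by
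\[
L(Y)=\min\big\{H,\ \inf\{t\ge0:y(t)\ge Y\}\big\}.
\]
This function jumps when $Y$ passes a record peak of $y$. A numerical algorithm must therefore be allowed a tolerance in the capacity as well as in time.

\begin{theorem}[Lifetime]\label{thm:life}
Under Assumptions \ref{as:1} and \ref{as:2}, given the battery (\ref{eq:y}), a capacity $Y>0$ and an integer $p\ge1$, one can compute $\max_{[0,H]}y$ with error below $2^{-p}$, and a rational $\hat L$ with
\begin{equation}\label{eq:life}
L(Y-2^{-p})-2^{-p}\ \le\ \hat L\ \le\ L(Y+2^{-p}).
\end{equation}
The running time is $\kappa^N$ times a polynomial in $p$ and the input length. For the RVW model it is polynomial in $p$, $m$ and the input length.
\end{theorem}
\begin{proof}
Choose a step $\delta\le2^{-p}$ of polynomial bit length that divides $H$ and all task parameters $O_i,T_i,C_i$. Let $t\in(0,H]$ be a multiple of $\delta$. Apply Theorem \ref{thm:critical} and Proposition \ref{prop:wave} with time unit $\delta$ and horizon $t$. They give a number $f(t)$ with $|f(t)-\max_{[0,t]}y|<2^{-p}$. The case $t=H$ is the first claim. Set $f(0)=0$.

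If $f(H)<Y$, then $L(Y+2^{-p})=H$, and we return $H$. Otherwise bisection finds a multiple $\hat L$ of $\delta$ with $f(\hat L)<Y\le f(\hat L+\delta)$. This does not require $f$ to be monotone. The first inequality gives $L(Y+2^{-p})\ge\hat L$. The second gives $L(Y-2^{-p})\le\hat L+\delta$.
\end{proof}

The finite horizon is no real restriction. If some $n_i$ is infinite, then $y\ge c_0W$ gives an upper bound of polynomial bit length on the time of failure. If all $n_i$ are finite, then $y$ does not increase after the last job ends.

\section{\label{limits}Limits of Prediction}
In this section the kernel $K$ is fixed, while the tasks, the horizon and the threshold $Y$ form the input. Assumption \ref{as:1} remains in force. The reductions use numbers of polynomially many bits, and they do not exclude fast approximation to low accuracy.

Each reduction builds a task set with waveform $\Phi$ and work $W$, and then multiplies all times by a small factor $\varepsilon$. We write $y$ for the response to the scaled task set, and put $\sigma=\varepsilon G$. Let $|f|\le1$ and $F(t)=\int_0^tf$. Since $K(u)=1-Gu+O(u^2)$,
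\begin{equation}\label{eq:scale}
\frac1\varepsilon\int_0^{\varepsilon t}K(\varepsilon t-u)f(u/\varepsilon)\,du=F(t)-\sigma\int_0^tF+O(\sigma^2t^3),
\end{equation}
where the constant depends only on $K$.

\subsection{An Unrestricted Number of Tasks}
\begin{theorem}\label{thm:sharp}
Fix any kernel (\ref{eq:y}). Without Assumption \ref{as:2}, computing a number $\hat L$ that satisfies (\ref{eq:life}), with $p$ given in unary, is \#P-hard.
\end{theorem}
\begin{proof}
We count the satisfying assignments of a 3-CNF formula, using the encoding of Stockmeyer and Meyer \cite{SM73}. Assign the first primes to the variables, and let $\Pi$ be their product. For each of these primes, forbid all residues other than $0$ and $1$. For each clause, forbid the residue that falsifies it, modulo the product of its primes. This gives polynomially many forbidden classes $r_i\bmod\pi_i$, $1\le i\le q$. Let $f_n$ be the number of these classes that contain $n$. The satisfying assignments correspond to the integers $n\in[0,\Pi)$ with $f_n=0$.

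Put $B=q+2$ and $H_0=B\Pi$. For each class, one task releases a unit job at $Bn$ for every $n\in[0,\Pi)$ in the class. A further task releases a unit job at $Bn+1$ for every $n\in[0,\Pi)$. If $f_n\ge1$, the busy slots in $[Bn,B(n+1))$ are $Bn,\dots,Bn+f_n$. If $f_n=0$, only $Bn+1$ is busy. The sum of these slot indices is
\[
(f_n+1)Bn+\tfrac12f_n(f_n+1)+\mathbf 1_{\{f_n=0\}} .
\]
The sums $\sum f_n$, $\sum nf_n$ and $\sum f_n^2$ involve only single classes and intersections of two classes. They are computable in polynomial time. So $W(H_0)$ is known, and it suffices to find the sum of the busy slot indices below $H_0$.

Add one job of length $3H_0$ at time $H_0$. Scale by $\varepsilon$, and take $H=4\varepsilon H_0$ and $Y=2\varepsilon H_0$. Let $t_0=3H_0-W(H_0)$, so that $W(t)=2H_0+t-t_0$ on $[H_0,4H_0]$. Up to time $\varepsilon H_0$ we have $y\le Y/2$, and afterwards $\dot y\ge c_0$. For small $\sigma$, (\ref{eq:scale}) therefore gives
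\[
L(Y)/\varepsilon=t_0+\sigma\int_0^{t_0}W+O(\sigma^2H_0^3).
\]
A small change of $2^{-p}$ in $Y$ moves $L(Y)$ by at most $2^{-p}/c_0$. Take $\sigma$ to be a small constant times $H_0^{-3}$, and take $p$ polynomially large. Then $\hat L$ determines $\int_0^{t_0}W$ with error below $1/4$. This integral is the sum of $t_0-u-\frac12$ over the busy slots $u<t_0$. It is a multiple of $\frac12$, so we recover it exactly, and with it the required sum.
\end{proof}

\subsection{Three Tasks With a Charger or a Temperature Limit}
Proposition \ref{prop:chord} needs a positive net discharge rate $\rho$ and a positive permanent loss $c_0$. A charger can cancel the first. A linear RC model of temperature lacks the second. In both cases the problem itself becomes hard.

\begin{theorem}\label{thm:three}
The following problems are NP-hard for three periodic tasks that all start at time $0$. This holds even if the utilization is below any prescribed positive constant and every job ends before the next release of its task.
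\begin{enumerate}
\item[(a)] Fix any kernel (\ref{eq:y}). Given also a charging rate $h\in(0,1)$, a horizon $H$ and a threshold $Y$, decide whether $y(t)=\int_0^tK(t-u)(\Phi(u)-h)\,du$ reaches $Y$ in $[0,H]$.
\item[(b)] Fix any kernel of the form (\ref{eq:y}), but with $c_0=0$. Given also $Y$, decide whether the temperature $y(t)=\int_0^tK(t-u)\Phi(u)\,du$ ever reaches $Y$.
\end{enumerate}
\end{theorem}

The proof has three steps. We encode Subset Sum in a sum of fractional parts, realize that sum as the accumulated waiting time of one task, and read it off the peaks of $y$. In the first two steps all $O$-constants are absolute.

\subsubsection{Encoding Subset Sum}
Take positive integers $s_1,\dots,s_{n-1}$ with sum $\Sigma$, and a positive target $w$. Put $s_n=-w-\Sigma$, and let $M$ be the least power of $3$ above $2(w+\Sigma)$. The instance is solvable if and only if
\begin{equation}\label{eq:SS}
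\sum_{i=1}^ne_is_i\equiv0\pmod M\quad\text{for some }e\in\{1,2\}^n .
\end{equation}
Indeed, the sum has absolute value below $M$. It is negative if $e_n=2$. If $e_n=1$, it equals a subset sum minus $w$.

Let $A$ be a sufficiently large constant multiple of $n+M$. Define the continued fraction
\[
\theta=[0;a_1,\dots,a_{2n+1}]=[0;A_0,3,A_1,3,\dots,3,A_n].
\]
Its convergents $p_l/q_l$ satisfy $q_{-1}=0$, $q_0=1$ and $q_l=a_lq_{l-1}+q_{l-2}$. Every $q_{2i}$ is $1$ modulo $3$, and hence invertible modulo $M$. We can therefore choose the integers $A_i\in[A,A+M)$ one after another so that
\[
q_{2i-1}\equiv s_i\pmod M\quad(1\le i\le n),\qquad D:=q_{2n+1}\equiv0\pmod M .
\]
Thus (\ref{eq:SS}) holds if and only if the set
\[
\mathcal K=\Big\{\sum_{i=1}^ne_iq_{2i-1}:e\in\{1,2\}^n\Big\}
\]
contains a multiple of $M$. Let $\chi_k=\{k\theta\}$ be the fractional part of $k\theta$, and let $\Psi(k)=\sum_{j=1}^k(\chi_j-\frac12)$.

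\begin{lemma}\label{lem:saw}
If $k\in\mathcal K$, then $\Psi(k)=n/3+O(n/A)$, $k/D\le1/A$ and $1-\chi_k\le1/A$. If $0\le k<D$ and $k\notin\mathcal K$, then $\Psi(k)-k/D\le n/3-1/6+O(n/A)$.
\end{lemma}
\begin{proof}
Write $q_l\theta-p_l=(-1)^l\delta_l$. We use the standard identities $\delta_{l-1}=a_{l+1}\delta_l+\delta_{l+1}$ and $q_{l+1}\delta_l+q_l\delta_{l+1}=1$, with $\delta_{2n}=1/D$ and $\delta_{2n+1}=0$. They give
\[
X_l:=\frac1{q_l\delta_l}=a_{l+1}+\frac{q_{l-1}}{q_l}+\frac{\delta_{l+1}}{\delta_l}=O(1/A)+
\begin{cases}
3,&l\text{ odd},\\
A_i+2/3,&l=2i,\ 0<i<n,\\
A_i+1/3,&l=2i,\ i\in\{0,n\}.
\end{cases}
\]
For $0\le k<D$, define digits $b_l$ by $r_{2n+1}=k$ and $r_{l+1}=b_lq_l+r_l$ with $0\le r_l<q_l$. Then $b_0<A_0$ and $b_l\le a_{l+1}$. If $b_l=a_{l+1}$, then $b_{l-1}=0$.

For $0<j<q_{l+1}$, the number $j\theta$ differs from $jp_l/q_l$ by $(-1)^lj\delta_l/q_l$, and $0<j\delta_l<1$. So the sum of $\chi_j-\frac12$ over $q_l$ consecutive such $j$, with mean $\bar\jmath$, is $(-1)^{l+1}(\frac12-\delta_l\bar\jmath)$. Adding the $b_l$ blocks that make up $(r_l,r_{l+1}]$ gives Ostrowski's formula
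\[
\Psi(k)=\sum_{l=0}^{2n}(-1)^{l+1}\psi_l,\qquad \psi_l=\frac{b_l}{2X_l}\Big(X_l-b_l-\frac{2r_l+1}{q_l}\Big).
\]

The term $\psi_0$ is zero if $b_0=0$. It is concave in $b_0$, so checking $b_0=1$ and $b_0=A_0-1$ shows that otherwise $\psi_0\ge1/6-O(1/A)$.

Put $\psi'_{2i}=\psi_{2i}$ for $0<i<n$, and $\psi'_{2n}=\psi_{2n}+k/D$. Then
\[
\Psi(k)-k/D=-\psi_0+\sum_{i=1}^n(\psi_{2i-1}-\psi'_{2i}).
\]
Fix $i$, and write $b=b_{2i-1}$, $b'=b_{2i}$ and $\xi=r_{2i-1}/q_{2i-1}\in[0,1)$. We have $r_{2i}/q_{2i}=(b+\xi)/3+O(1/A)$ and $k/D\ge b_{2n}/X_{2n}$. Up to errors $O(1/A)$, which we suppress in the three cases below,
\[
\psi_{2i-1}=\frac{b(3-b-2\xi)}6,\qquad \psi'_{2i}\ge\frac{b'}{2X_{2i}}\Big(A_i+\frac23-b'-\frac{2(b+\xi)}3\Big).
\]

{\bf Case 1:} $b'=0$. The difference $\psi_{2i-1}-\psi'_{2i}$ is at most $1/3$. It is at most $0$ if $b\in\{0,3\}$.

{\bf Case 2:} $b'=A_i$. Then $b=0$, and the difference is at most $0$.

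{\bf Case 3:} $1\le b'\le A_i-1$. The lower bound on $\psi'_{2i}$ is concave in $b'$. Its values at the two ends are $1/2$ and $(5-2b-2\xi)/6$. For each $b\in\{0,1,2,3\}$ the difference is therefore at most
\[
\max\Big\{-\frac16,\ \frac{-b^2+5b-5+2\xi(1-b)}6\Big\}\le\frac16 .
\]

If $k\notin\mathcal K$, then some digit of even index is nonzero or some digit of odd index lies in $\{0,3\}$. This proves the second claim.

Now let $k\in\mathcal K$. Since $q_{2i}=1+3\sum_{j\le i}q_{2j-1}$, we have $k<q_{2n}\le D/A$, and the digits of $k$ are $b_{2i-1}=e_i$ and $b_{2i}=0$. Each $\xi$ is below $q_{2i-2}/q_{2i-1}\le1/A$, so $\Psi(k)=n/3+O(n/A)$. Finally,
\[
1-\chi_k=\sum_ie_i\delta_{2i-1}\le\delta_0\le1/A.\qedhere
\]
\end{proof}

\subsubsection{The three tasks}
Define
\[
\eta=\frac1{4D+\theta},\qquad B=1+\frac1\eta,\qquad \gamma=\frac{\eta^2}{M^2},\qquad Q=\frac D\eta,\qquad H_0=DB=D+Q .
\]
Here $Q$ is an integer coprime to $D$, and $2\gamma\le1/Q$. Let $0<\sigma\le\gamma/(4H_0)$. The tasks start at time $0$ and have the parameters
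\[
(C_1,T_1)=(\eta,1),\qquad (C_2,T_2)=(\gamma,1+\eta),\qquad (C_3,T_3)=((M-\zeta)\gamma,\,MB),
\]
where $\zeta=\sigma T_3(M-2\eta)/(2+\sigma T_3)\le\eta/2$. These values satisfy
\begin{equation}\label{eq:design}
\frac1{T_2}+\frac M{T_3}=1,\qquad \frac{\zeta\gamma}{T_3}=\sigma\Big(\frac{C_3}2-\gamma\eta\Big).
\end{equation}
Each period divides $H_0$. Both $\sum_iC_i$ and the utilization $U=\sum_iC_i/T_i$ lie in $[\eta,2\eta]$.

Since $\Phi$ does not depend on the scheduler, we serve jobs in order of release and break ties by task index. For $0\le k<D$ put
\[
u_k=\lfloor kB\rfloor+1=kB+1-\chi_k,\qquad t_k=u_k+\eta+\gamma .
\]

\begin{lemma}\label{lem:collide}
For each $0\le k<D$, a job of $\tau_2$ is released at $u_k+\eta(1-\chi_k)$, waits for time $\eta\chi_k$, and ends at $t_k$. These are the only jobs of $\tau_2$ in $(0,H_0)$ whose release time has fractional part at most $\eta$. Every other job released in $(0,H_0)$ starts at its release.
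\end{lemma}
\begin{proof}
The three jobs released at $0$ end before time $1$. Consider next $\tau_1$ and $\tau_2$ alone. For $0<j<Q$, job $j$ of $\tau_2$ is released at $j+j\eta$. The fractional part of this time is a nonzero multiple of $1/Q$. It is at most $\eta$ exactly when
\[
j=\lfloor k/\eta\rfloor+1=k/\eta+1-\chi_k
\]
for some $0\le k<D$. Then $j+k=u_k$, and the job behaves as stated. Any other job of $\tau_2$ finds the processor free and ends before the next integer.

A job of $\tau_3$ in $(0,H_0)$ is released at $kB$ for some $0<k<D$. The fractional part of $kB$ is $\chi_k$, so its distance from the integers is at least $1/D>4\eta$. Suppose that job $j$ of $\tau_2$ is released within distance $1$ of $kB$. Since $T_2=\eta B$, we get $|j\eta-k|\le1/B<\eta$. So near $kB$, the tasks $\tau_1$ and $\tau_2$ execute only within $2\eta$ of the integers. As $C_3\le\eta$, the job of $\tau_3$ meets neither of them.
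\end{proof}

The schedule thus has period $H_0$, and every busy period has length at most $2\eta$. This gives the side conditions of Theorem \ref{thm:three}, since increasing $A$ makes $\eta$ as small as we wish.

Let $\Lambda(t)=W(t)-Ut$, and let $\bar\Lambda$ be its mean over $[0,H_0]$. By (\ref{eq:W}), $0\le\Lambda\le2\eta$. Define
\[
J(t)=\Lambda(t)-\sigma\int_0^t(\Lambda-\bar\Lambda),\qquad \Lambda^*=\sum_iC_i-(\eta+\gamma)^2,\qquad \Theta=\Lambda^*+\sigma\gamma\eta\Big(M+\frac n3-\frac1{12}\Big).
\]

\begin{lemma}\label{lem:gap}
If (\ref{eq:SS}) holds, then $\max_{[0,H_0]}J\ge\Theta+\sigma\gamma\eta/24$. Otherwise $\max_{[0,H_0]}J\le\Theta-\sigma\gamma\eta/24$.
\end{lemma}
\begin{proof}
Let $\phi_i=\{t/T_i\}$. Then $T_i\phi_i$ is the \emph{age} of $\tau_i$, that is, the time since its last release. If $V(t)$ is the pending work, then
\begin{equation}\label{eq:lead}
\Lambda=\sum_iC_i(1-\phi_i)-V .
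\end{equation}
The derivative $J'=\Phi-U-\sigma(\Lambda-\bar\Lambda)$ is positive when the processor is busy and negative when it is idle. So the maximum is attained at the end $t$ of a maximal busy interval. At such a time $V=0$ and $\phi_1\ge\eta$. By (\ref{eq:design}),
\[
z:=\phi_2+M\phi_3-\phi_1=\lfloor t\rfloor-\lfloor t/T_2\rfloor-M\lfloor t/T_3\rfloor .
\]
This is an integer greater than $-1$, so $z\ge0$. Equation (\ref{eq:lead}) becomes
\begin{equation}\label{eq:lead2}
\Lambda(t)=\sum_iC_i-(\eta+\gamma)\phi_1-\gamma z+\zeta\gamma\phi_3 .
\end{equation}

{\bf Case 1:} $z\ge1$ or $\phi_1\ge\eta+2\gamma$. Then $\Lambda(t)\le\Lambda^*-\eta\gamma+\zeta\gamma$. Hence
\[
J(t)\le\Lambda^*-\eta\gamma/2+2\sigma\eta H_0\le\Lambda^*\le\Theta-\sigma\gamma\eta/24 .
\]

{\bf Case 2:} $z=0$ and $\phi_1<\eta+2\gamma$. No job of $\tau_3$ was released in $[\lfloor t\rfloor,t]$, because $C_3\ge2\gamma$. So the age of $\tau_3$ exceeds $\phi_1$. By $z=0$ and (\ref{eq:design}), $\phi_1$ is a weighted average of the ages of $\tau_2$ and $\tau_3$. Hence a job of $\tau_2$ was released in $(\lfloor t\rfloor,t)$. The fractional part of its release time is a multiple of $1/Q$ below $\eta+2\gamma$, and so it is at most $\eta=D/Q$. Lemma \ref{lem:collide} shows that $t=t_k$ for some $k$.

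At $t_k$ we have $\phi_1=\eta+\gamma$ and $z=k-M\lfloor k/M\rfloor$. Therefore Case 2 consists exactly of the times $t_k$ with $M\mid k$. We evaluate $J$ at such a time. The three ages are
\[
d_1=\eta+\gamma,\qquad d_2=\eta\chi_k+\gamma,\qquad d_3=1-\chi_k+\eta+\gamma .
\]
By (\ref{eq:lead2}) and (\ref{eq:design}),
\begin{equation}\label{eq:first}
\Lambda(t_k)=\Lambda^*+\sigma(C_3/2-\gamma\eta)\,d_3 .
\end{equation}

A job of length $C$ that waits for time $w$ contributes $Cw+C^2/2$ to the integral of $V$. The waits at time $0$ contribute
\[
E_0=C_1C_2+C_1C_3+C_2C_3=\gamma\eta\,(M+1+O(\eta)).
\]
By Lemma \ref{lem:collide}, the later waits up to $t_k$ contribute $\gamma\eta(\Psi(k)+k/2)$. Task $\tau_i$ releases $t/T_i+1-\phi_i$ jobs in $[0,t]$, and $\int_0^t(1-\phi_i)=t/2+T_i\phi_i(1-\phi_i)/2$. Put $\Gamma=\sum_i\frac{C_i}2(1-C_i/T_i)$. Integrating (\ref{eq:lead}) gives
\begin{align}
\int_0^{t_k}\Lambda&=\Gamma t_k+\sum_{i=1}^3\frac{C_i}2\Big(1-\frac{d_i}{T_i}\Big)(d_i-C_i)-E_0-\gamma\eta\Big(\Psi(k)+\frac k2\Big),\label{eq:int}\\
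\bar\Lambda&=\Gamma-\frac{E_0+\gamma\eta(D-1)/2}{H_0}.\label{eq:mean}
\end{align}
We have $C_3/T_3=\gamma\eta(1+O(\eta))$ and $C_3^2\le\gamma\eta^2$. So, up to errors $O(\gamma\eta^2)$, the three terms of the sum in (\ref{eq:int}) are
\[
\frac{\gamma\eta}2,\qquad \frac{\gamma\eta\chi_k}2,\qquad \frac{C_3d_3}2-\frac{\gamma\eta(1-\chi_k)^2}2 .
\]
Since $t_k/H_0=k/D+O(\eta/D)$ and $M\le D$, equation (\ref{eq:mean}) gives
\[
(\Gamma-\bar\Lambda)\,t_k=\gamma\eta\Big(\frac k2+\Big(M+\frac12\Big)\frac kD+O(\eta)\Big).
\]
We combine these expressions with (\ref{eq:first}). The terms $C_3d_3/2$ cancel, and we are left with
\[
\frac{J(t_k)-\Lambda^*}{\sigma\gamma\eta}=M+\Psi(k)-\Big(M+\frac12\Big)\frac kD-\frac{\chi_k(1-\chi_k)}2+O(\eta).
\]
By Lemma \ref{lem:saw}, the right side is at least $M+n/3-O((n+M)/A)$ if $k\in\mathcal K$. It is at most $M+n/3-1/6+O(n/A)$ if $k\notin\mathcal K$. The choice of $A$ makes both errors smaller than $1/24$. The lemma follows, because (\ref{eq:SS}) holds exactly when $\mathcal K$ contains a multiple of $M$.
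\end{proof}

\subsubsection{Reading the peaks}
\begin{proof}[Proof of Theorem \ref{thm:three}]
Let $\sigma$ be $\gamma\eta/H_0^3$ times a sufficiently small rational constant that depends on $K$. Scale the three tasks by $\varepsilon=\sigma/G$. All parameters have polynomial bit length and can be computed in polynomial time. By (\ref{eq:mean}), this includes $\bar\Lambda$.

(a) Take $h=U-\sigma\bar\Lambda$, $H=\varepsilon H_0$ and $Y=\varepsilon\Theta$. Apply (\ref{eq:scale}) with $f=\Phi-h$, so that $F(t)=\Lambda(t)+\sigma\bar\Lambda t$. This gives
\[
y(\varepsilon t)/\varepsilon=J(t)+O(\sigma^2H_0^3)\qquad(0\le t\le H_0).
\]
By the choice of $\sigma$, the error is below $\sigma\gamma\eta/100$. By Lemma \ref{lem:gap}, $y$ reaches $Y$ in $[0,H]$ if and only if (\ref{eq:SS}) holds.

(b) For $j\ge1$, let $\tilde x_j$ be the solution of the $j$th state equation with period $\varepsilon H_0$. Put $\tilde y=\sum_j\tilde x_j$. The difference $\tilde y(t)-y(t)=\sum_j\tilde x_j(0)e^{-\lambda_jt}$ is nonnegative and tends to zero. Hence $\sup y=\max\tilde y$.

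The function $X(t)=\tilde x_j(\varepsilon t)/(\varepsilon c_j)-U/(\varepsilon\lambda_j)$ satisfies
\begin{equation}\label{eq:X}
X(t)-X(0)=\Lambda(t)-\varepsilon\lambda_j\int_0^tX .
\end{equation}
Taking $t=H_0$ shows that $X$ has mean zero. Also $|X'|\le1$, so $X=O(H_0)$. Then (\ref{eq:X}) and the zero mean give $X=\Lambda-\bar\Lambda+O(\sigma H_0^2)$. Insert this into (\ref{eq:X}), and sum over $j$ with weights $c_j$. We obtain
\[
\big(\tilde y(\varepsilon t)-\tilde y(0)\big)/\varepsilon=J(t)+O(\sigma^2H_0^3)\qquad(0\le t\le H_0).
\]
Again the error is below $\sigma\gamma\eta/100$. The number
\[
\tilde y(0)=\sum_{j\ge1}\frac{x_j(\varepsilon H_0)}{1-e^{-\lambda_j\varepsilon H_0}}
\]
can be computed to polynomially many bits by Proposition \ref{prop:wave}, whose proof does not use $c_0>0$. Take a rational $Y$ within $\varepsilon\sigma\gamma\eta/100$ of $\tilde y(0)+\varepsilon\Theta$. By Lemma \ref{lem:gap}, $y$ reaches $Y$ if and only if (\ref{eq:SS}) holds.
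\end{proof}

\section{\label{con}Conclusions}
For an SPSB system with a work-conserving scheduler, no recharging and a bounded number of simultaneously active periodic tasks, the survival of an RVW battery with finitely many modes is decided at polynomially many critical instants. Its lifetime can therefore be predicted to $p$ bits, in the sense of (\ref{eq:life}), without visiting the jobs one by one. The result depends on the steady, permanent loss of charge. Unless $\mathrm{P}=\mathrm{NP}$, it does not extend to a battery with a charger or to temperature, even for three tasks, nor to an unrestricted number of tasks.

The degree of our polynomial grows quickly with $N$, and we do not claim that the algorithm is practical in its present form. We have not treated task-dependent currents or the RVW model with infinitely many modes. The complexity of the charger and temperature problems for two tasks also remains open.

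\begin{thebibliography}{99}
\bibitem{Shi15} Z. Shi, ``A scheduling model of battery-powered embedded system,'' arXiv:1504.06663, 2015.
\bibitem{ZSM13} F. Zhang, Z. Shi, and S. Mukhopadhyay, ``Robustness analysis for battery supported cyber-physical systems,'' arXiv:1111.5880, 2011.
\bibitem{MM93} J. F. Manwell and J. G. McGowan, ``Lead acid battery storage model for hybrid energy systems,'' \emph{Solar Energy}, vol. 50, 1993.
\bibitem{RVW03} D. Rakhmatov, S. Vrudhula, and D. A. Wallach, ``A model for battery lifetime analysis for organizing applications on a pocket computer,'' \emph{IEEE Trans. VLSI Systems}, vol. 11, 2003.
\bibitem{LL73} C. L. Liu and J. W. Layland, ``Scheduling algorithms for multiprogramming in a hard-real-time environment,'' \emph{J. ACM}, vol. 20, 1973.
\bibitem{BB04} E. Bini and G. C. Buttazzo, ``Schedulability analysis of periodic fixed priority systems,'' \emph{IEEE Trans. Computers}, vol. 53, 2004.
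\bibitem{ER08} F. Eisenbrand and T. Rothvo\ss, ``Static-priority real-time scheduling: Response time computation is NP-hard,'' in \emph{Proc. RTSS}, 2008.
\bibitem{EY17} P. Ekberg and W. Yi, ``Fixed-priority schedulability of sporadic tasks on uniprocessors is NP-hard,'' in \emph{Proc. RTSS}, 2017.
\bibitem{BES22} S. Baruah, P. Ekberg, and A. Singh, ``Fixed-parameter analysis of preemptive uniprocessor scheduling problems,'' in \emph{Proc. RTSS}, 2022.
\bibitem{Rai11} D. Rai, H. Yang, I. Bacivarov, J.-J. Chen, and L. Thiele, ``Worst-case temperature analysis for real-time systems,'' in \emph{Proc. DATE}, 2011.
\bibitem{CDHR08} M. Chrobak, C. D\"urr, M. Hurand, and J. Robert, ``Algorithms for temperature-aware task scheduling in microprocessor systems,'' arXiv:0801.4238, 2008.
\bibitem{KNPG26} R. Kumar, N. Nasiri, J. Paul, and S. Gopalakrishnan, ``Job scheduling with battery recharging constraints,'' arXiv:2610.02447, 2026.
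\bibitem{BW03} A. Barvinok and K. Woods, ``Short rational generating functions for lattice point problems,'' \emph{J. Amer. Math. Soc.}, vol. 16, 2003; arXiv:math/0211146.
\bibitem{Kan92} R. Kannan, ``Lattice translates of a polytope and the Frobenius problem,'' \emph{Combinatorica}, vol. 12, 1992.
\bibitem{ES08} F. Eisenbrand and G. Shmonin, ``Parametric integer programming in fixed dimension,'' \emph{Math. Oper. Res.}, vol. 33, 2008; arXiv:0801.4336.
\bibitem{Ost22} A. Ostrowski, ``Bemerkungen zur Theorie der Diophantischen Approximationen,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol. 1, 1922.
\bibitem{Bor23} B. Borda, ``Limit laws of maximal Birkhoff sums for circle rotations via quantum modular forms,'' arXiv:2303.07796, 2023.
\bibitem{NP17} D. Nguyen and I. Pak, ``Short Presburger arithmetic is hard,'' in \emph{Proc. FOCS}, 2017; arXiv:1708.08179.
\bibitem{Len83} H. W. Lenstra, Jr., ``Integer programming with a fixed number of variables,'' \emph{Math. Oper. Res.}, vol. 8, 1983.
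\bibitem{Sch86} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{CHKM92} W. Cook, M. Hartmann, R. Kannan, and C. McDiarmid, ``On integer points in polyhedra,'' \emph{Combinatorica}, vol. 12, 1992.
\bibitem{Har89} M. Hartmann, ``Cutting planes and the complexity of the integer hull,'' Ph.D. dissertation, Cornell University, 1989.
\bibitem{SM73} L. J. Stockmeyer and A. R. Meyer, ``Word problems requiring exponential time,'' in \emph{Proc. STOC}, 1973.
\end{thebibliography}

\end{document}
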